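# Marginal Models for LWF Chain Graphs Have No Finite Graphical Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain mixed graphs record the conditional independencies that remain when some nodes of an LWF chain graph are hidden. We ask whether a richer class of graphs or hypergraphs on the observed nodes can record the marginal model itself, as mDAGs do for directed acyclic graphs. No class with finitely many members on each node set can, because three binary observed variables already carry infinitely many marginal models. We give an algorithm that reduces a chain graph to a hypergraph with independent hidden roots, and use it to list all marginal models on three nodes that satisfy a separation. Those of the collider consist of an infinite chain, separated by explicit inequalities, and five further models. On three nodes with no separation, every countable partial order is realized by inclusion of marginal models, and equality with one fixed model is NP-hard to decide.

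*Keywords:* chain graph, chain mixed graph, graph homomorphism, inequality constraint, LWF Markov property, marginalization, mDAG.

## 1. Introduction

When some variables of a graphical model are hidden, one would like to describe what remains by a graph on the observed nodes, so that the hidden variables need not be listed or even counted. This can be asked for the conditional independencies among the observed variables. It can also be asked for the whole set of their distributions, called the *marginal model*.

For directed acyclic graphs (DAGs), both are possible. Ancestral graphs [14] give the independencies. Evans [4] showed that, when the hidden state spaces are unrestricted, the marginal model is determined by a hypergraph on the observed nodes, the mDAG. In particular, a given set of observed nodes carries only finitely many marginal models of DAGs. Carey et al. [1] extended this projection to selection variables.

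For chain graphs (CGs) with the Lauritzen–Wermuth–Frydenberg (LWF) Markov property [6, 12], the first problem was solved by Sadeghi [16], who introduced chain mixed graphs (CMGs) and anterial graphs for the purpose. Shpitser [17] gave another representation, and the theory of separation in such graphs was developed in [11, 13]. These works concern independence statements, and [16] explicitly leaves other constraints aside.

Here we ask whether CMGs can be enriched, by more types of edges or by hyperedges, so that they determine the marginal model. As far as we know, this question has not been raised. One might expect a positive answer, since there is one for DAGs and marginalization in an undirected graph only creates interactions among observed nodes.

The answer is negative. Let $G_d$ consist of the arrows
$$a\to m_0\leftarrow u_1\to m_1\leftarrow\cdots\leftarrow u_d\to m_d\leftarrow b$$
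and a line between every $m_j$ and one further node $c$. Suppose that only $a$, $b$ and $c$ are observed. For every $d$, the CMG is $a\to c\leftarrow b$. Yet the marginal models are all different, even for binary variables. If $X_c=1$ never occurs when $X_a\ne X_b$, then $G_d$ imposes, for $d\ge1$, exactly the constraint
$$P(X_c=1\mid X_a=X_b=0)^{1/d}+P(X_c=1\mid X_a=X_b=1)^{1/d}\le1 .$$

More generally, three observed nodes fall into three cases.

1. If two nodes are separated given the third, the independence model determines the marginal model (Proposition 2).
2. If the only separation is a marginal one, the possible models are those of $G_0,G_1,\dots$ and exactly five others. We show how to read the model from the CG (Theorem 2).
3. If there is no separation, inclusion between marginal models encodes graph homomorphism (Theorem 4). Every countable partial order occurs among CGs that all have the same CMG.

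The cause lies in the lines between hidden and observed nodes. If their number is bounded, there are finitely many models on any set of observed nodes (Corollary 1).

Section 2 contains the definitions. In Section 3, we introduce rooted chain hypergraphs and an algorithm that generates them from CGs. Section 4 treats the first two cases above, and Section 5 the third. In Section 6, we compare the results with those for other models. The longer proofs are in the Appendix.

## 2. Definitions for chain graphs and marginal models

### 2.1. Chain graphs and separation

A *chain graph* $G$ is a simple graph of lines and arrows with the following property. The connected components formed by its lines, called *chain components*, can be ordered so that every arrow points from an earlier component to a later one. We fix such an order. For a set $S$ of nodes, $\mathrm{pa}(S)$ is the set of nodes outside $S$ with an arrow into $S$, and $\mathrm{ne}(S)$ is the set of nodes outside $S$ joined to $S$ by a line. We write $\mathrm{cp}(S)=\bigcap_{i\in S}\mathrm{pa}(i)$ for the common parents of $S$.

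A walk is *semi-directed* if all its arrows point forwards. Let $A(i)$ consist of $i$ and all nodes with a semi-directed walk to $i$. A *section* of a walk is a maximal subwalk of lines, possibly a single node. It is a *collider* section if the walk has an arrow pointing into it at both ends.

A walk is *connecting given $C$* if every collider section meets $C$ and no other section does. We write $i\perp j\mid C$ if there is no such walk between $i$ and $j$, and we omit $C$ when it is empty. This is the $c$-separation criterion used in [16]. A walk has no collider section exactly when it consists of two semi-directed walks leaving a common node. Hence
$$i\perp j\iff A(i)\cap A(j)=\varnothing .$$

### 2.2. Marginal models

Each node $i$ carries a variable $X_i$ with a finite state space $\mathcal X_i$. A strictly positive distribution has the LWF global Markov property for $G$ if and only if it factorizes as
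$$p(x)=\prod_\tau p(x_\tau\mid x_{\mathrm{pa}(\tau)}),\qquad p(x_\tau\mid x_{\mathrm{pa}(\tau)})\propto\prod_T\phi_T(x_T,x_{\mathrm{cp}(T)});\tag{1}$$
see [6, 10]. Here $\tau$ runs over the chain components, $T$ runs over the non-empty complete subsets of $\tau$, the *potentials* $\phi_T$ are positive, and normalization is over $x_\tau$.

Divide the nodes into a hidden set $M$ and an observed set $N$. For given observed state spaces, take the $N$-margins of all distributions (1), with arbitrary finite state spaces on $M$, and form the closure of this set. The *marginal model* $\mathcal P(G;M)$ is the family of these closed sets. An equality or inclusion between marginal models is meant for every choice of finite observed state spaces.

Conditional independence is a closed condition, so all members of $\mathcal P(G;M)$ satisfy the separations among the nodes of $N$. Taking the closure also lets us use potentials with zeros.

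**Lemma 1.** *Let the potentials in (1) be non-negative. Suppose that, when the components are drawn in order, each normalizing sum is positive with probability one. Then the $N$-margin of the resulting distribution belongs to $\mathcal P(G;M)$.*

*Proof.* Add $\varepsilon$ to every potential and let $\varepsilon\to0$. At a configuration of positive probability, every conditional probability in (1) converges to its original value. These configurations have total mass one, so the distributions converge. ∎

## 3. Rooted chain hypergraphs

A *rooted chain hypergraph* (RCH) $\Delta$ on $N$ consists of

- a finite set $R$ of *roots*, disjoint from $N$;
- an ordered partition of $N$ into *blocks*;
- for each block $B$, a family of *factors*, which are subsets of $R\cup N$ that meet $B$, meet no later block, and together cover $B$.

Give the roots independent variables with strictly positive distributions $\mu_r$ on arbitrary finite sets. Then draw the blocks in order from kernels
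$$K_B(x_B\mid\text{roots and earlier blocks})\propto\prod_{F\text{ a factor of }B}\psi_F(x_F),\qquad\psi_F>0.\tag{2}$$
Let $\mathcal P(\Delta)$ be the closure of the set of $N$-margins so obtained. Lemma 1 holds for $\mathcal P(\Delta)$ with the same proof, with zeros allowed in the $\mu_r$ too, and we use it without further mention. Without roots, (2) is essentially the factorization of a Bayesian hypergraph [9].

**Algorithm 1.** $\Delta(G;M)$: (Generating an RCH from a chain graph $G$ with hidden set $M$)

1. Call the connected components formed by the lines within $M$ *pieces*. Create a root $r_L$ for every piece $L$. Take the non-empty sets $\tau\cap N$ as blocks.
2. Put $s(i)=\{i\}$ for $i\in N$, and write $s(S)=\bigcup_{v\in S}s(v)$. Going through the components in order, put
$$s(m)=\{r_L\}\cup\mathrm{ne}(L)\cup s(\mathrm{pa}(L))$$
for every piece $L$ and every $m\in L$.
3. Give the block $\tau\cap N$ the factor $T\cup s(\mathrm{cp}(T))$ for every non-empty complete $T\subseteq\tau\cap N$, and the factor $\mathrm{ne}(L)\cup s(\mathrm{pa}(L))$ for every piece $L\subseteq\tau$.

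Step 2 adapts the exogenization of hidden nodes in [4]. The set $s(m)$ lists the variables about which the hidden node $m$ can carry information.

**Theorem 1.** *For every chain graph $G$ and hidden set $M$, $\mathcal P(G;M)=\mathcal P(\Delta(G;M))$.*

Conversely, an RCH $\Delta$ gives a chain graph $G(\Delta)$. Its nodes are those of $N\cup R$ and one node $m_F$ for each factor $F$. If $F$ is a factor of $B$, join $m_F$ by lines to $F\cap B$, and draw arrows from $F\setminus B$ to $m_F$.

**Proposition 1.** *The marginal model of $G(\Delta)$ on $N$ is $\mathcal P(\Delta)$.*

*Proof.* Algorithm 1 returns $\Delta$ with three changes. Each block is split into the parts connected by its factors, singleton factors are added, and roots that lie in no factor are added. None of these changes the model. ∎

Let $\Delta$ and $\Delta'$ have the same blocks. A *homomorphism* from $\Delta$ to $\Delta'$ is a map from roots to roots which, extended by the identity on $N$, sends each factor into a factor of the same block.

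**Lemma 2.** *If there is a homomorphism $h$ from $\Delta$ to $\Delta'$, then $\mathcal P(\Delta)\subseteq\mathcal P(\Delta')$.*

*Proof.* Let each root $r'$ of $\Delta'$ carry the vector of the variables $X_r$ with $h(r)=r'$. These vectors are independent, and each $\psi_F$ is a function of the variables of a factor containing $h(F)$. ∎

**Corollary 1.** *Fix $N$ and $\ell$. The chain graphs with at most $\ell$ lines between $M$ and $N$ have only finitely many marginal models.*

*Proof.* Algorithm 1 produces at most $k=2^{|N|}+\ell$ factors. Among roots that lie in exactly the same factors, delete all but one. There are homomorphisms in both directions between the old and the new RCH, so the model is unchanged. At most $2^k$ roots remain. ∎

For DAGs, this is the finiteness theorem of [4].

## 4. Marginal models on three nodes with a separation

### 4.1. Conditional separations

We first record what a single connecting path can produce.

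**Lemma 3.** *Let $i,j\in N$ and $i\not\perp j$. There is a path $\pi$ between $i$ and $j$ within $A(i)\cup A(j)$ that has no collider section. The model $\mathcal P(G;M)$ contains the product of any Markov chain along the observed nodes of $\pi$ with any univariate distributions for the other observed nodes.*

Thus two observed nodes carry just two marginal models, the independence model and the saturated model. For the rest of this section, $N=\{a,b,c\}$.

**Proposition 2.** *If two observed nodes are separated given the third, then $\mathcal P(G;M)$ consists of all distributions that satisfy the separations among $a$, $b$ and $c$.*

### 4.2. Colliders

Now suppose that $a\perp b$ and that no two observed nodes are separated given the third. Separation satisfies composition and weak union [11], so $a\perp c$ or $b\perp c$ would imply $a\perp b\mid c$. The independence model is therefore that of $a\to c\leftarrow b$, and we say that $(G,M)$ is of *collider type*.

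Table 1 defines a family of models through RCHs with blocks $\{a\},\{b\},\{c\}$. In each of them, $\{a\}$ and $\{b\}$ are their own only factors. The model $\mathcal C_d$ is the marginal model of $G_d$, and $\mathcal C_0$ consists of all distributions with $X_a$ independent of $X_b$. For binary $X_c$, the table lists logistic regressions with different patterns of random effects.

**Table 1.** *Models of collider type. The elements $u,v,u_1,\dots,u_d$ are roots, $u_0=a$ and $u_{d+1}=b$.*

| Model | Factors of $\{c\}$ | Log-odds of a binary $X_c$ |
|---|---|---|
| $\mathcal C_d$, $0\le d<\infty$ | $\{c,u_j,u_{j+1}\}$, $0\le j\le d$ | $\sum_jf_j(x_{u_j},x_{u_{j+1}})$ |
| $\mathcal C_\infty$ | $\{c,a,u\},\{c,b,v\}$ | $f(x_a,x_u)+g(x_b,x_v)$ |
| $\mathcal L_a$ | $\{c,a,u\},\{c,b\}$ | $f(x_a,x_u)+g(x_b)$ |
| $\mathcal L_b$ | $\{c,a\},\{c,b,v\}$ | $f(x_a)+g(x_b,x_v)$ |
| $\mathcal L_1$ | $\{c,a\},\{c,b\},\{c,u\}$ | $f(x_a)+g(x_b)+e(x_u)$ |
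| $\mathcal L_0$ | $\{c,a\},\{c,b\}$ | $f(x_a)+g(x_b)$ |

For $(G,M)$ of collider type, $A(a)$ and $A(b)$ are disjoint and $A(c)$ meets both. Hence $A(a)\cap N=\{a\}$ and $A(b)\cap N=\{b\}$, and the blocks of $\Delta(G;M)$ are singletons.

Let $S_a$ and $S_b$ be the unions of the factors of $\{a\}$ and of $\{b\}$. Let $\Gamma$ be the undirected graph whose vertices are the elements other than $c$ of the factors of $\{c\}$. Two vertices are adjacent when one of these factors contains both. The *hidden distance* of $(G,M)$ is the least number of inner vertices on a path of $\Gamma$ from $S_a$ to $S_b$. It is $\infty$ if there is no such path.

**Theorem 2.** *Let $(G,M)$ be of collider type with hidden distance $d$. If $d<\infty$, then $\mathcal P(G;M)=\mathcal C_d$. If $d=\infty$, then $\mathcal P(G;M)$ is one of $\mathcal C_\infty,\mathcal L_a,\mathcal L_b,\mathcal L_1,\mathcal L_0$. Every model of Table 1 occurs.*

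The next theorem shows that the hidden distance is visible in a $2\times2\times2$ table. We write $z_+=\max(z,0)$.

**Theorem 3.** *Let $1\le d<\infty$. Let $P$ be a distribution on $\{0,1\}^3$ under which $X_a$ and $X_b$ are independent and neither is constant. Put $q_{ij}=P(X_c=1\mid X_a=i,X_b=j)$ and $\delta=q_{01}+q_{10}$. If $P\in\mathcal C_d$, then*
$$\big(q_{00}-d\sqrt\delta\big)_+^{1/d}+\big(q_{11}-d\sqrt\delta\big)_+^{1/d}\le1.\tag{3}$$
*If $\delta=0$, then (3) is also sufficient for $P\in\mathcal C_d$.*

The form of (3), and the last step of its proof, resemble the Bell inequalities for star networks in [18]. There the exponent counts observed parties, whereas here it counts hidden nodes.

For general state spaces, there is a bound in terms of Kullback–Leibler divergence.

**Proposition 3.** *If $1\le d<\infty$ and $P\in\mathcal C_d$, then there is $Q\in\mathcal C_\infty$ with $\mathrm{KL}(Q\,\|\,P)\le d^{-1}\log|\mathcal X_c|$.*

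Hence any distribution outside $\mathcal C_\infty$ gives an upper bound on the hidden distance of every CG of collider type that could have produced it. We can now order all the models.

**Corollary 2.** *We have*
$$\mathcal C_0\supset\mathcal C_1\supset\mathcal C_2\supset\cdots\supset\bigcap_{d<\infty}\mathcal C_d=\mathcal C_\infty\supset\mathcal L_a,\ \mathcal L_b\supset\mathcal L_1\supset\mathcal L_0 .$$
*Already for binary variables, all these inclusions are strict and $\mathcal L_a$ and $\mathcal L_b$ are incomparable.*

This answers the question of the Introduction.

**Corollary 3.** *Let a class of graphs or hypergraphs have finitely many members on three nodes. However models are assigned to its members, the class fails to represent all marginal models of LWF chain graphs, even for binary observed variables.*

## 5. Marginal models on three nodes with no separation

Let $N=\{1,2,3\}$. A *tricoloured graph* $H$ is a finite simple undirected graph with a partition of its vertices into independent sets $H_1,H_2,H_3$, every two of which are joined by an edge. We write $H\to H'$ if some map sends each $H_j$ into $H'_j$ and sends edges to edges.

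Define an RCH $\Delta_H$ whose roots are the vertices of $H$ and whose blocks are singletons. The factors of $\{i\}$ are $\{i,v\}$ for every vertex $v\notin H_i$, and $\{i,v,w\}$ for every edge $vw$ with no endpoint in $H_i$. Put $\mathcal T_H=\mathcal P(\Delta_H)$.

By Proposition 1, $\mathcal T_H$ is the marginal model of the chain graph $G(\Delta_H)$. For every $H$, the marginalization algorithm of [16] turns this graph into the same CMG, the triangle $1\leftrightarrow2\leftrightarrow3\leftrightarrow1$.

**Theorem 4.** *For tricoloured graphs $H$ and $H'$,*
$$\mathcal T_H\subseteq\mathcal T_{H'}\iff H\to H' .$$

The statement is analogous to the homomorphism theorem for conjunctive queries [2]. The proof uses perfect correlations to tie observed values to particular hidden variables, an idea due to Fritz [5]. It also uses a bound on hidden state spaces as in [15], and Erdős's random colouring argument [3].

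We combine Theorem 4 with two known results on homomorphisms of directed graphs, that is, vertex maps that send arrows to arrows. Every countable partial order embeds in the finite oriented paths, ordered by the existence of a homomorphism [8]. There is an oriented tree $D_0$ for which it is NP-complete to decide whether a given directed graph has a homomorphism to $D_0$ [7].

**Corollary 4.** *Every countable partial order embeds in the marginal models of chain graphs with three observed nodes, ordered by inclusion. Moreover, there is one such model $\mathcal T$ for which it is NP-hard to decide, given $(G,M)$, whether $\mathcal P(G;M)=\mathcal T$.*

*Proof.* For a directed graph $D$ with at least one arrow, let $H(D)$ have the vertices $(v,j)$, where $v$ is a vertex of $D$ and $j\in\mathbb Z_3$ is the colour. Join $(v,j)$ to $(w,j+1)$ whenever $D$ has an arrow from $v$ to $w$. A homomorphism from $D$ to $D'$ gives $H(D)\to H(D')$.

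Call $D$ *graded* if some function $\lambda$ from its vertices to $\mathbb Z_3$ increases by one along every arrow. If $D$ is graded and $h$ shows that $H(D)\to H(D')$, then the first coordinate of $h(v,\lambda(v))$ defines a homomorphism from $D$ to $D'$. Oriented paths are graded, so the first claim follows from Theorem 4 and [8].

The tree $D_0$ is graded, so only graded graphs map to it, and being graded can be tested in polynomial time. Put $\mathcal T=\mathcal T_{H(D_0)}$. By Theorem 4, a graded $D$ maps to $D_0$ if and only if $\mathcal T_{H(D\sqcup D_0)}=\mathcal T$, where $\sqcup$ denotes disjoint union. The corresponding chain graph has size linear in that of $D$. ∎

## 6. Comparison to other types of models

In the RCH of a DAG, every block has a single factor. This is why the roots can be merged into a bounded number, and why a DAG of collider type has hidden distance zero. Of the models in Table 1, only $\mathcal C_0$ is therefore the marginal model of a DAG. In a CG, each hidden neighbour of an observed node can contribute a separate factor, and the marginal model retains information on how these factors overlap. By Theorem 2 and Corollary 2, a CG of collider type with marginal model $\mathcal C_d$, $d<\infty$, has at least $d$ hidden nodes, although the observed table may have only eight cells.

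The infinite chain is not an effect of taking closures. Since $\mathcal C_{d+1}$ is closed and differs from $\mathcal C_d$, some strictly positive Markov distribution for $G_d$ has its margin outside $\mathcal C_{d+1}$.

It does matter that we work with factorizing distributions and their limits. For distributions with zeros, the global Markov property is weaker than factorization [10]. In $G_d$, one may let each $m_j$ copy its two parents and draw $X_c$ from any kernel given $(X_a,X_b)$. The result is Markov, because in every separation of the moral graph of $G_d$ one side is a function of the conditioning set. Its margin need not satisfy (3).

Finally, Corollary 2 holds for a fixed table, whereas the distribution constructed for Theorem 4 has state spaces that grow with $H$ and $H'$. We do not know whether a fixed table can carry infinitely many pairwise incomparable marginal models.

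## Appendix: proofs

We use the following standard fact. Drawing $Y$ from a kernel $k(y\mid z)$ between finite sets is equivalent to putting $Y=\xi(z)$. Here $\xi$ is a random function, independent of everything drawn before, whose values $\xi(z)$ are independent with distributions $k(\cdot\mid z)$.

### Proof of Theorem 1

**($\subseteq$)** Let $p$ satisfy (1), and fix a component $\tau$. A complete set $T\subseteq\tau$ that meets $M$ meets exactly one piece $L$. It satisfies $T\subseteq L\cup\mathrm{ne}(L)$ and $\mathrm{cp}(T)\subseteq\mathrm{pa}(L)$. Write the product of the potentials of the complete sets meeting $L$ as
$$\Psi_L(x_{\mathrm{ne}(L)},x_{\mathrm{pa}(L)})\;k_L(x_L\mid x_{\mathrm{ne}(L)},x_{\mathrm{pa}(L)}),$$
where $\Psi_L$ is the sum of that product over $x_L$.

We can then draw $X_\tau$ in two stages. First draw $X_{\tau\cap N}$ with probabilities proportional to
$$\prod_{T\subseteq\tau\cap N}\phi_T(x_T,x_{\mathrm{cp}(T)})\prod_{L\subseteq\tau}\Psi_L(x_{\mathrm{ne}(L)},x_{\mathrm{pa}(L)}).\tag{4}$$
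Then draw the pieces independently from the kernels $k_L$.

Let $X_{r_L}$ be the random function that represents $k_L$. These functions are independent and may all be drawn at the start. By induction over the components, each hidden $X_m$ is a fixed function of $X_{s(m)}$. After substitution, each term of (4) is a positive function of the variables of the corresponding factor in step 3. This is the form (2).

**($\supseteq$)** Let $\mu_r$ and $\psi_F$ be given. Give each hidden node $m$ the state space $\mathcal X_{s(m)}$, so that it holds a copy of every variable indexed by $s(m)$. Use the product of the following potentials.

- For each line within a piece, take the indicator that its endpoints have the same state.
- For each line between a hidden node $m$ and an observed node $v$, and for each arrow $v\to m$ into a hidden node, take the indicator that $x_m$ agrees with $x_v$ on the coordinates $s(v)$.
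- At one node of each piece $L$, take $\mu_{r_L}$, evaluated at the coordinate $r_L$.
- Include each $\psi_F$ once. If $F=\mathrm{ne}(L)\cup s(\mathrm{pa}(L))$, evaluate it at the state of one node of $L$. If $F=T\cup s(\mathrm{cp}(T))$, evaluate it at $(x_T,x_{\mathrm{cp}(T)})$, reading each coordinate from a fixed node that holds it.

All of these have the form allowed in (1). Call a configuration consistent if all copies of each variable agree.

Given a consistent configuration of the components before $\tau$, the configurations of $\tau$ with non-zero weight are exactly its consistent extensions. They correspond bijectively to the values of $x_{\tau\cap N}$ and of $x_{r_L}$, $L\subseteq\tau$. Their weight is $\prod_L\mu_{r_L}(x_{r_L})\prod_F\psi_F(x_F)$, where $F$ runs over the factors of $\tau\cap N$.

No such factor contains a root $r_L$ with $L\subseteq\tau$. Hence these roots are drawn independently from the $\mu_{r_L}$, and $X_{\tau\cap N}$ is drawn from (2). By Lemma 1, the margin belongs to $\mathcal P(G;M)$.

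Both inclusions pass to the closures. ∎

### Proof of Lemma 3

Choose semi-directed paths from a common node $t$ to $i$ and to $j$ with least total length. They share only $t$, so they form a path $\pi$ as required.

Extend the given Markov chain to all of $\pi$ by letting each hidden node copy its predecessor, starting from $i$. Write the extended chain as a distribution for $X_t$ times transition kernels directed away from $t$. Each kernel runs along a line, or along an arrow in its direction, so it is a potential allowed in (1). Give each node outside $\pi$ a univariate distribution as its potential. Summing over the nodes of a component, in order of decreasing distance from $t$ along $\pi$, shows that every normalizing sum is one. Now apply Lemma 1. ∎

### Proof of Proposition 2

Suppose that $a\perp b\mid c$. We have to show that every distribution satisfying the separations is in the model.

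**Suppose that $a\not\perp b$.** The path of Lemma 3 must contain $c$, since otherwise it is connecting given $c$. So the model contains all distributions with $X_a$ and $X_b$ independent given $X_c$.

**Suppose that $a\perp b$.** If both $a\not\perp c$ and $b\not\perp c$, join the two paths of Lemma 3 at $c$. On the resulting walk, only the section containing $c$ can be a collider. The walk is thus connecting given $\varnothing$ or given $c$, a contradiction.

We may therefore assume that $a\perp c$. The separations then force $X_a$ to be independent of $(X_b,X_c)$. If $b\not\perp c$, Lemma 3 gives all such distributions, because $a\notin A(b)\cup A(c)$. If $b\perp c$, the separations force a product distribution, and every marginal model contains these. ∎

### Proof of Theorem 2

By Theorem 1, we may work with $\Delta(G;M)$. Every element of $S_a$ is an observed node of $A(a)$ or the root of a piece within $A(a)$, and similarly for $b$. So $S_a$ and $S_b$ are disjoint, and their only observed elements are $a$ and $b$. In (2), the vectors $X_{S_a}$ and $X_{S_b}$ and the remaining roots are therefore mutually independent.

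The set $S_a$ contains a vertex of $\Gamma$. Otherwise $X_a$ and $X_c$ would be independent throughout the model, contrary to Lemma 3. The same holds for $S_b$. In the constructions below, potentials that are not mentioned are constant.

**If $d<\infty$, the model contains $\mathcal C_d$.** Let $w_0,\dots,w_{d+1}$ be a shortest path of $\Gamma$ from $S_a$ to $S_b$. Its inner vertices are roots outside $S_a\cup S_b$. If $w_0\ne a$, then $w_0$ lies in a factor of $\{a\}$, which we use to make $X_a$ a copy of $X_{w_0}$. Treat $w_{d+1}$ and $b$ in the same way. The variables $X_{w_j}$ can be given arbitrary independent distributions. Each set $\{c,w_j,w_{j+1}\}$ lies in a factor of $\{c\}$, so it can carry an arbitrary potential. This gives all of $\mathcal C_d$.

**If $d<\infty$, the model is contained in $\mathcal C_d$.** This is clear for $d=0$, so let $d\ge1$. Put $W_0=S_a$. For $1\le j\le d$, let $W_j$ be the set of vertices at distance $j$ from $S_a$ in $\Gamma$. Let $W_{d+1}$ be the rest of $R\cup\{a,b\}$; it contains $S_b$.

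The vectors $Y_j=X_{W_j}$ are independent, and each factor of $\{c\}$ lies in some $\{c\}\cup W_j\cup W_{j+1}$. Represent $Y_0$ as $\xi(X_a)$ and $Y_{d+1}$ as $\xi'(X_b)$, with $X_a,X_b,\xi,\xi',Y_1,\dots,Y_d$ independent. Append $\xi$ to $Y_1$ and $\xi'$ to $Y_d$. The kernel of $X_c$ now has the form that defines $\mathcal C_d$.

**The case $d=\infty$.** Let $W_a$ and $W_b$ be the unions of the connected components of $\Gamma$ that meet $S_a$ and $S_b$, respectively. Let $W_*$ be the set of remaining vertices. These three sets are disjoint, and $(X_a,X_{W_a})$, $(X_b,X_{W_b})$ and $X_{W_*}$ are independent. The kernel of $X_c$ is proportional to a product
$$\psi(x_c,x_{W_a})\,\psi'(x_c,x_{W_b})\,\psi''(x_c,x_{W_*}).$$

Call $a$ *mixed* if $W_a\ne\{a\}$, and similarly for $b$. We claim that the model is

- $\mathcal C_\infty$ if both are mixed;
- $\mathcal L_a$ if only $a$ is mixed, and $\mathcal L_b$ if only $b$ is;
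- $\mathcal L_1$ if neither is mixed and $W_*\ne\varnothing$, and $\mathcal L_0$ otherwise.

To see that the model is contained in the stated one, represent $X_{W_a}$ as $\xi(X_a)$ when $a$ is mixed, and similarly for $b$. If either node is mixed, append $X_{W_*}$ to its random function.

For the reverse inclusion, a node $a$ that is not mixed lies in a factor of $\{c\}$, which allows any potential in $(x_c,x_a)$. A root $u\in W_*$ allows any potential in $(x_c,x_u)$. It remains to produce, for a mixed $a$, an arbitrary potential in $(x_c,x_a,x_u)$ with an independent $X_u$.

If $W_a\cap S_a$ contains a root, let this root carry a pair of independent variables. Let $X_a$ copy the first, and use the second as $X_u$. Otherwise $W_a$ is the component of $a$ in $\Gamma$. Then $a$ has a neighbour, which is a root outside $S_a\cup S_b$, and we take it as $u$. The constructions for $a$ and for $b$ use disjoint sets of roots, which proves the claim.

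**Every model of Table 1 occurs.** Let $\Delta$ be an RCH of the table. In $G(\Delta)$ we have $A(a)=\{a\}$ and $A(b)=\{b\}$, so $a\perp b$. There is also a walk $a\to m-c-m'\leftarrow b$, possibly with $m=m'$. It is connecting given $c$, and its two halves are connecting given $b$ and given $a$. So $G(\Delta)$ is of collider type, and Proposition 1 applies. ∎

### Proof of Theorem 3

**Necessity.** By continuity, we may assume that $P$ comes from positive parameters. Then there are independent $Y_1,\dots,Y_d$ such that $q_{ij}=E\,K(i,Y_1,\dots,Y_d,j)$, where
$$K(y_0,\dots,y_{d+1})=\sigma\Big(\sum_{l=0}^df_l(y_l,y_{l+1})\Big),\qquad\sigma(z)=\frac{e^z}{1+e^z}.$$
For $1\le k\le d$, let $q^k_{ij}(t)$ be the same expectation with $Y_k$ fixed at $t$.

Take two configurations $y$ and $y'$ with $y_k=y'_k=t$, with $y_0=y_{d+1}=0$, and with $y'_0=y'_{d+1}=1$. Exchange their coordinates after position $k$, and call the results $z$ and $z'$. The sum of the two arguments of $\sigma$ does not change. Since $\sigma$ is increasing,
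$$K(z)+K(z')\ge\max\{K(z),K(z')\}\ge\min\{K(y),K(y')\}\ge K(y)K(y').$$
Draw all the free coordinates of $y$ and $y'$ independently from the root distributions and take expectations. This gives
$$q^k_{01}(t)+q^k_{10}(t)\ge q^k_{00}(t)\,q^k_{11}(t)\ge\min\{q^k_{00}(t),q^k_{11}(t)\}^2 .$$
Averaging over $t$ and using Jensen's inequality, we obtain
$$E\min\{q^k_{00}(Y_k),q^k_{11}(Y_k)\}\le\sqrt\delta.\tag{5}$$

Let $I_k=\{t:q^k_{00}(t)\ge q^k_{11}(t)\}$ and $\theta_k=\Pr(Y_k\in I_k)$. Either $Y_k\in I_k$ for every $k$, or this fails for some $k$. By the union bound and (5),
$$q_{00}\le\prod_k\theta_k+\sum_kE\big[q^k_{00}(Y_k)\,1\{Y_k\notin I_k\}\big]\le\prod_k\theta_k+d\sqrt\delta .$$
In the same way, $q_{11}\le\prod_k(1-\theta_k)+d\sqrt\delta$. By the inequality of arithmetic and geometric means, the left side of (3) is at most
$$\frac1d\sum_k\theta_k+\frac1d\sum_k(1-\theta_k)=1 .$$

**Sufficiency when $\delta=0$.** Put $\theta=q_{00}^{1/d}$, so that $q_{11}\le(1-\theta)^d$. Let each $Y_k$ equal $0$ with probability $\theta$ and $1$ otherwise. Take the log-odds
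$$\gamma_{y_0}-\lambda\sum_{l=0}^d1\{y_l\ne y_{l+1}\}.$$
As $\lambda\to\infty$, the four conditional probabilities tend to
$$\big(\sigma(\gamma_0)\theta^d,\ 0,\ 0,\ \sigma(\gamma_1)(1-\theta)^d\big).$$
Since $\gamma_0$ and $\gamma_1$ are arbitrary and $\mathcal C_d$ is closed, $P\in\mathcal C_d$. ∎

### Proof of Proposition 3

Suppose first that $P$ comes from positive parameters, with roots $Y_1,\dots,Y_d$. The roots are independent of each other and of $(X_a,X_b)$. Their mutual informations with $X_N$ therefore satisfy
$$\sum_kI(Y_k;X_N)\le I(Y_1,\dots,Y_d;X_N)=I(Y_1,\dots,Y_d;X_c\mid X_a,X_b)\le\log|\mathcal X_c|.$$

Let $Q_{k,t}$ be the distribution of $X_N$ given $Y_k=t$. Then $I(Y_k;X_N)$ is an average of $\mathrm{KL}(Q_{k,t}\,\|\,P)$ over $t$, so some $Q_{k,t}$ satisfies the required bound. It belongs to $\mathcal C_\infty$, with $X_u=(Y_1,\dots,Y_{k-1})$ and $X_v=(Y_{k+1},\dots,Y_d)$.

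The general case follows because $\mathcal C_\infty$ is compact and $\mathrm{KL}$ is jointly lower semicontinuous. ∎

### Proof of Corollary 2

**The inclusions.** All the models lie in $\mathcal C_0$. The other inclusions follow from Lemma 2. Merging two consecutive roots gives $\mathcal C_{d+1}\subseteq\mathcal C_d$ for $d\ge1$. The map $u\mapsto u_1$, $v\mapsto u_d$ gives $\mathcal C_\infty\subseteq\mathcal C_d$. The map $u\mapsto v$ gives $\mathcal L_1\subseteq\mathcal L_b$, and the identity on roots gives the rest.

By Proposition 3 and Pinsker's inequality, a member of every $\mathcal C_d$ is a limit of members of $\mathcal C_\infty$, and so belongs to it.

**Strictness.** Let $X_a$ and $X_b$ be independent fair bits, and describe a distribution by $q=(q_{00},q_{01},q_{10},q_{11})$. By Theorem 3, the point $(2^{-d},0,0,2^{-d})$ lies in $\mathcal C_d\setminus\mathcal C_{d+1}$ for every $d\ge0$.

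In $\mathcal L_b$, the effect of $x_a$ on the log-odds is constant, so $(q_{10}-q_{00})(q_{11}-q_{01})\ge0$. The point $(\frac12,\frac12,0,1)$ violates this. It lies in $\mathcal L_a$: take the log-odds $\lambda\{2x_u(1-x_a)+2x_b-1\}$, with $X_u$ uniform on $\{-1,1\}$, and let $\lambda\to\infty$. By symmetry, $\mathcal L_a$ and $\mathcal L_b$ are incomparable. Hence both differ from $\mathcal C_\infty$ and from $\mathcal L_1$.

In $\mathcal L_0$, we have
$$q_{00}q_{11}(1-q_{01})(1-q_{10})=q_{01}q_{10}(1-q_{00})(1-q_{11}).$$
The point $(\frac12,\frac12,\frac12,1)$ violates this. It lies in $\mathcal L_1$: take the log-odds $\lambda(x_a+x_b+x_u)$, with $X_u$ uniform on $\{1,-\frac32\}$, and let $\lambda\to\infty$. ∎

### Proof of Theorem 4

**($\Leftarrow$)** A map showing that $H\to H'$ is a homomorphism from $\Delta_H$ to $\Delta_{H'}$, so Lemma 2 applies.

**($\Rightarrow$)** Throughout, $\{i,j,k\}=\{1,2,3\}$. Write $|H|$ for the number of vertices of $H$, and put $\kappa=2^{|E(H)|}$, where $E(H)$ is its edge set. Choose $n\ge2|H|$ so large that
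$$2^{-\kappa}\big(n^{1/(2|H'|)}-1\big)\ge t,\qquad\text{where }t=\lceil2\log_2n\rceil+1.\tag{6}$$
Fix a matrix $f:\{1,\dots,n\}^2\to\{0,1\}$ with no constant $t\times t$ submatrix. One exists, because the expected number of such submatrices of a uniformly random matrix is at most $n^{2t}2^{1-t^2}\le2^{1-t}<1$.

**We first construct a distribution $P\in\mathcal T_H$.** For the vertices $w$ of $H$, let $Y_w$ be independent and uniform on $\{0,1,\dots,n\}$. Put $Y^j=(Y_w)_{w\in H_j}$, and call such a vector *full* if it has no zero coordinate. For $j<k$ and full vectors $y^j,y^k$, define the bit vector
$$\Phi_i(y^j,y^k)=\big(f(y_v,y_w):\ vw\in E(H),\ v\in H_j,\ w\in H_k\big).$$

Put $X_i=\Phi_i(Y^j,Y^k)$ if both vectors are full. Otherwise put $X_i=(Y^j,Y^k)$, and say that $X_i$ *displays* the two vectors. Values of the two kinds are regarded as distinct. Let $P$ be the distribution of $(X_1,X_2,X_3)$.

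Each event $\{X_i=x\}$ is an intersection of events that each depend on one vertex or one edge outside $H_i$. Taking their indicators as potentials shows that $P\in\mathcal T_H$. By assumption, then, $P\in\mathcal T_{H'}$.

**We obtain a limiting realization of $P$ on $H'$.** The distribution $P$ is a limit of margins of the form (2) for $\Delta_{H'}$. Each margin is a mixture over the values of any one root. By Carathéodory's theorem, we can change the distribution of that root so that it has at most $|\mathcal X_N|$ values, without changing the margin or the potentials. Do this for each root in turn.

Along a subsequence, indexed by $\nu$, the root state spaces are then fixed, the root distributions converge, and the kernels $K_i^{(\nu)}$ converge to kernels $K_i$. Discard the root values whose limiting probability is zero.

Thus $P$ is generated by independent roots $U_v$, $v\in H'$, all of whose configurations have positive probability. Put $U^j=(U_v)_{v\in H'_j}$. Given the roots, the $X_i$ are independent with distributions $K_i(\cdot\mid U^j,U^k)$. In particular, an event of $P$-probability one has probability one given any configuration of the roots.

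**We show that each observed vector is a function of the roots of its colour.** Whether the $j$th vector is full can be read from $X_i$ and also from $X_k$, and the two readings agree almost surely. Given $U^j$, the variables $X_i$ and $X_k$ are independent. Independent variables that agree almost surely are constant, so the common reading is a function of $U^j$. Call $u^j$ *full* or not according to this reading. Both cases occur.

Now fix $u^j$, and condition also on $U^i$ and $U^k$ not being full. Then $X_i$ and $X_k$ are still independent, both display a $j$th vector, and these vectors agree. So they equal a constant $y^j(u^j)$.

The kernel of $X_i$ does not involve $u^i$. Hence $X_i$ displays $y^j(u^j)$ whenever $u^k$ is not full, and the same holds with $i$ and $k$ exchanged. It follows that $u^j$ is full exactly when $y^j(u^j)$ is.

Under $P$, given that the $k$th vector is not full, the $j$th vector displayed by $X_i$ is uniform. Since $U^j$ and $U^k$ are independent, $y^j(U^j)$ is uniform.

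Finally, let $j<k$, let $u^j$ and $u^k$ be full, and choose $u^i$ not full. Then $X_k$ displays $y^j(u^j)$ and $X_j$ displays $y^k(u^k)$. Under $P$, these two vectors determine $X_i$. Therefore
$$K_i(\cdot\mid u^j,u^k)\text{ is the point mass at }\Phi_i\big(y^j(u^j),y^k(u^k)\big)\text{ for all full }u^j,u^k.\tag{7}$$

**We define a map $h$ from $H$ to $H'$.** For $w\in H_j$, let $Z_w$ be the $w$-coordinate of $y^j(U^j)$ if this vector is full, and $0$ otherwise. Since $n\ge2|H|$, the vector is full with probability at least $\frac12$. The entropy of $Z_w$ is therefore at least $\frac12\log n$.

Order $H'_j$. Write $U_{<v}$ for its roots before $v$, and $U_{-v}$ for its roots other than $v$. The variable $Z_w$ is a function of these roots, and they are independent, so
$$\tfrac12\log n\le\sum_{v\in H'_j}I(Z_w;U_v\mid U_{<v})\le\sum_{v\in H'_j}I(Z_w;U_v\mid U_{-v})=\sum_{v\in H'_j}\mathrm{Ent}(Z_w\mid U_{-v}).$$
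Hence there are a root $h(w)\in H'_j$ and values of the other roots for which $Z_w$ takes at least $n^{1/(2|H'|)}$ values as $U_{h(w)}$ varies.

Dropping the value $0$, we obtain a set $\Lambda_w$ of at least $n^{1/(2|H'|)}-1$ full configurations $u^j$. They differ only at $h(w)$, and the vectors $y^j(u^j)$ have distinct $w$-coordinates.

**We show that $h$ sends edges to edges.** Suppose, for contradiction, that $vw$ is an edge of $H$, with $v\in H_j$, $w\in H_k$ and $j<k$, and that $h(v)h(w)$ is not an edge of $H'$. Then no factor of $\{i\}$ contains both $h(v)$ and $h(w)$. On the rectangle $\Lambda_v\times\Lambda_w$ we can therefore write
$$K_i^{(\nu)}(x\mid u^j,u^k)\propto\exp\{\alpha_x(u^j)+\beta_x(u^k)\}.$$
Fix a large $\nu$. By (7), at every point of the rectangle the value of $\Phi_i$ is the unique maximizer of $\alpha_x+\beta_x$ over $x$. There are at most $\kappa$ candidates for this value.

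Take two candidates $x$ and $x'$. Let $\alpha^*$ be a median of $\alpha_x-\alpha_{x'}$ over the rows, and let $\beta^*$ be a median of $\beta_x-\beta_{x'}$ over the columns.

- If $\alpha^*+\beta^*\ge0$, keep the rows and columns where these differences are at least their medians. There $x'$ is nowhere the unique maximizer.
- Otherwise, keep those where the differences are at most their medians. There $x$ is nowhere a maximizer.

In either case, one candidate is removed, and at least half of the rows and half of the columns remain. After fewer than $\kappa$ rounds, $\Phi_i$ is constant on the remaining rectangle. By (6), this rectangle has at least $t$ rows and $t$ columns.

Its rows give distinct values of $y_v$ and its columns give distinct values of $y_w$. The coordinate of $\Phi_i$ belonging to the edge $vw$ thus yields a constant $t\times t$ submatrix of $f$. This is a contradiction, so $H\to H'$. ∎
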